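# Agnostic Learning under Log-Concave Marginals: Subgaussian Nets and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that halfspaces in $\mathbb R^d$ can be learned to error $\mathrm{OPT}+\epsilon$, with arbitrary labels and an unknown log-concave marginal, in time $d^{O(1/\epsilon^2)}\,2^{\mathrm{poly}(1/\epsilon)}$. The best previous bound, obtained by polynomial regression, is $d^{2^{\mathrm{poly}(1/\epsilon)}}$. Our exponent of $d$ matches the statistical query lower bound for Gaussian marginals. The method also learns arbitrary Boolean functions of $k$ halfspaces in time $d^{O(k^5/\epsilon^2)}\,2^{\mathrm{poly}(k/\epsilon)}$. Its main ingredient is an unsupervised procedure that locates all heavy-tailed directions of a distribution satisfying a Poincaré inequality. The procedure returns a list of vectors such that every unit vector, after subtraction of a list element, has a marginal with a subgaussian $p$th moment. Regression with piecewise polynomials along the listed vectors then needs only the Gaussian degree. The log-concave case follows from the recently proved Kannan–Lovász–Simonovits conjecture.

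## I. Introduction

Agnostic learning is a basic model of classification with imperfect labels [1]. Nothing is assumed about the labels, and the learner must come within $\epsilon$ of the smallest error, $\mathrm{OPT}$, attained in a reference class. For halfspaces this task is believed to be intractable when the inputs are arbitrary [2]. The usual remedy is to restrict the input distribution, and log-concavity is the standard nonparametric restriction.

The Gaussian case is well understood. The $L_1$ polynomial regression algorithm of Kalai *et al.* [3] runs in time $d^{O(1/\epsilon^2)}$ [4]. For $d$ large in terms of $\epsilon$, statistical query algorithms require complexity $d^{\Omega(1/\epsilon^2)}$ [5], and lattice assumptions give a nearly matching bound for all algorithms [6].

Polynomial regression also applies to every log-concave marginal [3], and to functions of $k$ halfspaces [7]. However, its running time becomes $d^{2^{\mathrm{poly}(k/\epsilon)}}$. The loss is intrinsic to polynomials: under the two-sided exponential law, the error of polynomial approximation decays only logarithmically in the degree [8], [9].

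Faster algorithms have needed a stronger assumption or a weaker guarantee. A polynomial exponent is available when the tails are strictly lighter than exponential [10], or when the given coordinates are independent [11]. Awasthi *et al.* [12] obtain error $O(\mathrm{OPT})+\epsilon$ in polynomial time for halfspaces through the mean. Recently, Diakonikolas *et al.* [13] improved on polynomial regression for more general classes under log-concave marginals, again with relaxed guarantees such as $O(\mathrm{OPT})+\epsilon$. To our knowledge, the following question has remained open since [3]: *Can error $\mathrm{OPT}+\epsilon$ be reached under every log-concave marginal in time $d^{\mathrm{poly}(1/\epsilon)}$?* We show that it can, and that the Gaussian exponent suffices.

Our approach learns the features from unlabeled data. For product distributions, it is customary to split a weight vector into a few large coordinates and a regular remainder [14]. A general log-concave distribution has no distinguished coordinates. We nevertheless find such a splitting, using its cumulant tensors.

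Several tools come from earlier work. Appell polynomials were combined with Poincaré inequalities by Liu and Li [15]. Together with cumulant bounds, they are central to the recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture [16], [17]. Taking singular vectors of a randomly contracted tensor is a standard decomposition technique [18]. The Gaussian shift argument is the one behind the dual Sudakov inequality [19], and our smoothing step is a form of the Fourier mollification in [4]. The new points are a decomposition that needs no low-rank or independence assumption, and a way to carry out all of its rounds for the price of one.

Our contributions are the following:

- We introduce subgaussian nets and construct them from samples for every distribution with a Poincaré inequality (Theorem 3).
- We show that these nets give piecewise polynomial approximations of halfspaces of degree $O(1/\epsilon^2)$ (Theorem 4).
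- We obtain agnostic learners for halfspaces, for intersections and other functions of halfspaces, and for Lipschitz multi-index models (Theorem 5 and its corollaries).

Section II states the problem and the covering condition. Section III constructs the nets, and Section IV proves the approximation result. Section V gives the learning algorithm, and Section VI lists what remains open. Table I collects the notation.

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $\lvert v\rvert$, $\mathcal B$ | Euclidean norm and unit ball of $\mathbb R^d$, $d\ge2$ |
| $\lVert T\rVert_F$, $\lVert M\rVert$ | Frobenius norm of a tensor, operator norm of a matrix |
| $\lVert V\rVert_p$ | $(\mathbb E\lvert V\rvert^p)^{1/p}$ for a random variable $V$ |
| $T[x_1,\dots,x_l]$ | contraction of $l$ slots of a symmetric tensor $T$ |
| $T[v^l]$ | $T[v,\dots,v]$ with $l$ copies of $v$ |
| $\Pi_U$ | orthogonal projection onto the subspace $U$ |
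| $\bar X$ | $X-\mathbb EX$ |

## II. Agnostic Learning Problem

We first describe the data model, then the feature spaces used for regression, and finally the covering condition that selects them.

### A. Data Model

The learner receives independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Let $\mathcal C_k$ be the class of all $\pm1$-valued Boolean functions of $k$ affine halfspaces, and put
$$\mathrm{err}(h)=\Pr(h(X)\ne Y),\qquad \mathrm{OPT}=\inf_{h\in\mathcal C_k}\mathrm{err}(h).$$
The goal is a classifier, not necessarily in $\mathcal C_k$, with error at most $\mathrm{OPT}+\epsilon$, where $0<\epsilon<1$. We count operations on real numbers, and we treat Gaussian sampling, singular value decomposition and linear programming as polynomial-time primitives.

We use two properties of the marginal, with known parameters $\psi,\beta\ge1$:

- **(A.i)** $|\mathbb EX|\le1$, and $\operatorname{Var}f(X)\le\psi^2\,\mathbb E|\nabla f(X)|^2$ for all locally Lipschitz $f$.
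- **(A.ii)** For every unit vector $\theta$, the density of $\theta\cdot X$ is at most $\beta$.

The following result, formerly the KLS conjecture, connects (A.i) to log-concavity.

**Theorem 1** ([16], [17]). *There is a universal constant $C$ such that every log-concave $X$ with identity covariance satisfies $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for all locally Lipschitz $f$.*

Let $X$ be any log-concave vector. After passing to the affine hull of the samples, we may assume that it is full dimensional. From $\mathrm{poly}(d)$ samples we obtain, with probability $0.99$, affine coordinates in which $|\mathbb EX|\le1$ and $\frac12I\preceq\operatorname{Cov}X\preceq2I$ [20]. This change preserves $\mathcal C_k$. Theorem 1 then gives (A.i) with $\psi=O(1)$. A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ [20, Lemma 5.5], so (A.ii) holds with $\beta=\sqrt2$.

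### B. The Feature Spaces

**Definition II.1** (*Piecewise Polynomial Space*). Let $\mathbf z=(z_1,\dots,z_k)$ be vectors in $\mathbb R^d$, and let $p,H$ be positive integers. For $n\in\{-H,\dots,H-1\}^k$, the cell of $n$ is
$$\{x:\lfloor z_i\cdot x\rfloor=n_i\text{ for all }i\}.$$
The space $\mathcal V(\mathbf z,p,H)$ consists of the functions that equal a polynomial of degree less than $p$ on each cell and vanish outside the cells.

This linear space has dimension at most $(2H)^k(d+1)^p$. Our criterion is the empirical $L_1$ loss over it. The difficulty lies in choosing $\mathbf z$.

### C. Proposed Covering Condition

From now on, $p\ge4$ is an even integer and $\alpha=p^{-1/2}$.

**Definition II.2** (*Subgaussian Net*). A finite set $\mathcal L\subset3\mathcal B$ is a $(p,A)$-subgaussian net for $X$ if, for every $\theta\in\mathcal B$, some $z\in\mathcal L$ satisfies
$$\|(\theta-z)\cdot\bar X\|_p\le A\sqrt p .$$

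For a standard Gaussian vector, $\{0\}$ is such a net with $A=1$.

As a second example, let $X$ have independent two-sided exponential coordinates of unit variance. Jensen's inequality gives
$$\|v\cdot X\|_p\ge\|X_1\|_p\max_i|v_i|\ge\tfrac p4\max_i|v_i|.$$
Two vectors served by the same $z$ therefore differ by at most $8A/\sqrt p$ in every coordinate. If $r<p/(64A^2)$, the normalized indicators of distinct $r$-element sets must be served by distinct elements, so $|\mathcal L|\ge\binom dr$. For constant $A$, large $p$ and $d\ge p^2$, this is $d^{\Omega(p)}$. The next section attains this exponent for all log-concave distributions.

## III. Construction of Subgaussian Nets

We reduce the construction to a problem about tensors and solve that problem by removing one component of $\theta$ at a time.

### A. Cumulant Tensors

A *flattening* of a tensor is the matrix obtained by splitting its slots into two nonempty groups, which index the rows and the columns.

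**Definition III.1** (*Tame Tensor*). A symmetric tensor is tame if all its flattenings have operator norm at most $1$.

A tame tensor has $\|T\|_F^2\le d$. Contracting some, but not all, of its slots with a tensor of Frobenius norm at most $1$ leaves a tensor of Frobenius norm at most $1$.

Let $\kappa_j$ be the $j$th derivative at the origin of $\Lambda(u)=\log\mathbb Ee^{u\cdot X}$, and define
$$Q_j=\frac{\kappa_j}{j!\,(2\psi)^j}.$$
The next lemma is proved in Appendix A.

**Lemma 1.** *Under (A.i), every flattening of $Q_j$, $j\ge2$, has operator norm at most $1/j$.*

Small cumulants in a direction give a subgaussian moment in that direction.

**Lemma 2.** *Assume (A.i). If $v\in\mathcal B$ and $|Q_j[v^j]|\le2\alpha^{j-2}$ for $3\le j\le p$, then $\|v\cdot\bar X\|_p\le11\psi\sqrt p$.*

*Proof.* By Lemma 1, the hypothesis also holds for $j=2$. The number $\mathbb E(v\cdot\bar X)^p/p!$ is the coefficient of $t^p$ in
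$$\exp\Big(\sum_{j=2}^pQ_j[v^j](2\psi t)^j\Big).$$
Replace each $Q_j[v^j]$ by its absolute value, which can only increase this coefficient, and evaluate at $t=1/(4\psi\alpha)$. The exponent is at most $2\alpha^{-2}\sum_{j\ge2}2^{-j}=p$. Hence
$$\mathbb E(v\cdot\bar X)^p\le p!\,(4\psi\alpha)^pe^p\le(4e\psi\sqrt p)^p.\qquad\blacksquare$$

In the next two subsections, $T_3,\dots,T_p$ are arbitrary tame tensors, with $T_j$ of order $j$.

**Definition III.2** (*Flat Vector*). A vector $v\in\mathcal B$ is flat if $|T_j[v^j]|\le\alpha^{j-2}$ for $3\le j\le p$.

Every vector of norm at most $\alpha$ is flat.

### B. Removing One Component

Set
$$s^2=2^{17}\,(p^8+p\log_2d). \tag{1}$$
Call $(j,l)$ *admissible* if $3\le j\le p$ and $1\le l\le j-2$. For such a pair, the subroutine $\mathrm{Subspace}(x,j,l)$ is as follows.

1. Put $\sigma^2=2l/s^2$. Draw independent $\xi_1,\dots,\xi_l\sim\mathcal N(0,\sigma^2I)$, with average $\bar\xi$, and set $x_a=x+\xi_a-\bar\xi$.
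2. Form $M=\alpha^{-l}\,T_j[x_1,\dots,x_l]$ as a $d\times d^{\,j-l-1}$ matrix.
3. Return the span of the left singular vectors of $M$ with singular value at least $1/4$.

The first line is the usual splitting of a Gaussian sample. If $x\sim\mathcal N(v,2s^{-2}I)$, then $x-v$ has the law of $\bar\xi$, which is independent of the differences $\xi_a-\bar\xi$. In that case $x_1,\dots,x_l$ are independent $\mathcal N(v,\sigma^2I)$ vectors.

The following bound on pure noise is proved in Appendix B.

**Lemma 3.** *Let $T$ be tame of order $j$, let $1\le l\le j-2$, and let $g_1,\dots,g_l$ be independent standard Gaussian vectors. View $T[g_1,\dots,g_l]$ as a $d\times d^{\,j-l-1}$ matrix. Then, for every integer $q\ge1$,*
$$\mathbb E\|T[g_1,\dots,g_l]\|^{2q}\le d\,(2q)^{ql}.$$

We now show that a vector that is not flat has a noticeable component that can be recovered from noisy observations.

**Lemma 4.** *Suppose that $v\in\mathcal B$ is not flat. There are an admissible pair $(j,l)$ and a vector $\Delta$, determined by $v$ and the tensors, with the following properties.*

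1. *$|\Delta|>\alpha/2$ and $|v-\Delta|^2=|v|^2-|\Delta|^2$.*
2. *If $x\sim\mathcal N(v,2s^{-2}I)$ and $w\sim\mathcal N(\Delta,s^{-2}I)$ are independent, and $U=\mathrm{Subspace}(x,j,l)$, then*
$$\Pr\Big(|\Pi_Uw-\Delta|>\frac{\alpha}{4p}\Big)\le\frac1{8p}.$$

*Proof.* We argue in four steps.

**First step:** *We choose the depth $l$ and the component $\Delta$.*

Pick $j$ with $|T_j[v^j]|>\alpha^{j-2}$. Write $T=T_j$ and $a_i=\|T[v^i]\|_F$. Let $l\ge1$ be the least integer with $a_{l+1}>\alpha^l$. Since $a_{j-1}\ge a_j>\alpha^{j-2}$, we have $l\le j-2$. Tameness and the minimality of $l$ give
$$a_i\le\alpha^{i-1},\qquad 1\le i\le l. \tag{2}$$

Let $S=\alpha^{-l}T[v^l]$, viewed as a $d\times d^{\,j-l-1}$ matrix. Then $\|S\|_F\le\sqrt p$ and $|S^Tv|>1$. Let $(\lambda_i,u_i,\omega_i)$ be the singular triples of $S$ with $\lambda_i\ge1/2$. There are at most $4p$ of them. Let $\Delta$ be the projection of $v$ onto the span of the $u_i$. Then
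$$1<|S^Tv|\le\sqrt p\,|\Delta|+\tfrac12,$$
which proves the first property.

**Second step:** *We split the noise into a part of small Frobenius norm and a part of small operator norm.*

Write $x_a=v+\sigma g_a$, with independent standard Gaussian $g_a$, and put $\rho=\sigma^2/\alpha^2=2lp/s^2$. By (1), $l\rho\le1$.

Expand $M$ according to the set $J\subseteq\{1,\dots,l\}$ of slots that receive noise. This gives
$$M=S+F+N,$$
where $N=\rho^{l/2}T[g_1,\dots,g_l]$ and $F$ collects the nonempty proper subsets $J$. Terms with different $J$ are uncorrelated. For a proper subset, the expected squared Frobenius norm of the term is $\alpha^{-2l}\sigma^{2|J|}a_{l-|J|}^2$, which is at most $p\rho^{|J|}$ by (2). Therefore
$$\mathbb E\|F\|_F^2\le p\big((1+\rho)^l-1\big)\le2p^2\rho. \tag{3}$$
For fixed unit vectors $u$ and $\omega$, tameness gives
$$\mathbb E|N^Tu|^2=\rho^l\|T[u]\|_F^2\le\rho,\qquad \mathbb E|N\omega|^2=\rho^l\|T[\omega]\|_F^2\le\rho. \tag{4}$$

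Next let $L=\lceil\log_2(32dp)\rceil$ and $q=\lceil L/l\rceil$, so that $L\le ql\le L+p$. By (1), $s^2\ge512p(L+p)$. Lemma 3 and Markov's inequality yield
$$\Pr\big(\|N\|>\tfrac18\big)\le d\,(128q\rho)^{ql}=d\Big(\frac{256\,p\,ql}{s^2}\Big)^{ql}\le d\,2^{-L}\le\frac1{32p}.$$
Let $\mathcal G$ be the event that $\|N\|\le1/8$ and $\|F\|_F\le\sqrt p$. Using (3), we obtain
$$\Pr(\mathcal G^c)\le\frac1{32p}+\frac{4p^3}{s^2}. \tag{5}$$
On $\mathcal G$, Weyl's inequality bounds $\dim U$ by the number of singular values of $S+F$ that are at least $1/8$. Thus
$$\dim U\le64\|S+F\|_F^2\le256p\quad\text{on }\mathcal G. \tag{6}$$

**Third step:** *We show that $\Delta$ lies close to $U$.*

Let $\Pi=I-\Pi_U$. Let $\Pi'$ project onto the orthogonal complement of the right singular vectors of $M$ with singular value at least $1/4$. Then $\Pi M=\Pi M\Pi'=M\Pi'$, and this matrix has norm at most $1/4$.

Put $b_i=|(M-S)\omega_i|$ and $b_i'=|(M-S)^Tu_i|$. Applying $\Pi$ to $\lambda_iu_i=S\omega_i$ and $\Pi'$ to $\lambda_i\omega_i=S^Tu_i$ gives
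$$\tfrac12|\Pi u_i|\le\tfrac14|\Pi'\omega_i|+b_i,\qquad \tfrac12|\Pi'\omega_i|\le\tfrac14|\Pi u_i|+b_i'.$$
Adding these inequalities, we find $|\Pi u_i|\le4(b_i+b_i')$. Since $|\Delta|\le1$, the Cauchy–Schwarz inequality gives
$$|\Pi\Delta|^2\le\sum_i|\Pi u_i|^2\le32\sum_i(b_i^2+b_i'^2).$$
The families $(u_i)$ and $(\omega_i)$ are orthonormal and deterministic. Hence (3) and (4) imply
$$\mathbb E|\Pi\Delta|^2\le32\,(4p^2\rho+8p\rho)\le\frac{384p^4}{s^2}. \tag{7}$$

**Fourth step:** *We combine the estimates.*

We have $|\Pi_Uw-\Delta|^2=|\Pi\Delta|^2+|\Pi_U(w-\Delta)|^2$. Given $M$, the last term has mean $\dim U/s^2$. By (6) and (7),
$$\mathbb E\big[|\Pi_Uw-\Delta|^2\,\mathbf 1_{\mathcal G}\big]\le\frac{400p^4}{s^2}.$$
Since $(\alpha/4p)^2=1/(16p^3)$, Markov's inequality and (5) bound the failure probability by
$$\frac1{32p}+\frac{4p^3+6400p^7}{s^2}\le\frac1{8p}.\qquad\blacksquare$$

### C. Removing All Components

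The algorithm does not know $\theta$. However, a draw from $\mathcal N(0,s^{-2}I)$ can stand in for a noisy observation of $\theta$, at the cost of a factor $e^{-s^2}$ in the success probability. Paying this cost anew for each of up to $4p$ residuals would lead to the exponent $p^2$. Algorithm 1 instead reuses one draw, and in each round it pays only for a short correction.

> **Algorithm 1: Guessing the non-flat part of a vector**
>
> **Input:** tame tensors $T_3,\dots,T_p$.
>
> 1. Choose $\tau\in\{0,\dots,4p\}$ and admissible pairs $(j_t,l_t)$, $0\le t<\tau$, uniformly at random.
> 2. Draw $y\sim\mathcal N(0,s^{-2}I)$ and set $z_0=0$.
> 3. For $t=0,\dots,\tau-1$:
>    - draw independent $h_t,w_t\sim\mathcal N(0,s^{-2}I)$;
>    - set $U_t=\mathrm{Subspace}(y-z_t+h_t,\,j_t,\,l_t)$;
>    - set $z_{t+1}=z_t+\Pi_{U_t}w_t$.
>
> **Output:** $z=z_\tau$.

One run takes time $d^{O(p)}$.

**Theorem 2.** *For every $\theta\in\mathcal B$, with probability at least $d^{-O(p)}2^{-O(p^8)}$, the output of Algorithm 1 is such that $\theta-z$ lies within distance $\alpha$ of a flat vector.*

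*Proof.* We compare the algorithm with a guided version that knows $\theta$.

**First step:** *We define a deterministic sequence of residuals.*

Let $v_0=\theta$. While $v_t$ is not flat, take $(j_t^*,l_t^*)$ and $\Delta_t$ from Lemma 4 and set $v_{t+1}=v_t-\Delta_t$. By the first property of that lemma, all $v_t$ lie in $\mathcal B$ and $\sum_t|\Delta_t|^2\le1$. The sequence reaches a flat vector after $\tau^*\le4p$ steps.

With probability at least $(4p+1)^{-1}p^{-8p}$, line 1 selects $\tau^*$ and these pairs. We condition on this event. Put
$$e_t=z_t-(\theta-v_t).$$
Since $\theta-z_\tau=v_\tau-e_\tau$, it suffices to bound from below the probability of $\mathcal A=\{|e_\tau|\le\alpha\}$.

**Second step:** *We show that the guided run succeeds with probability at least $1/2$.*

In the guided run we replace the draws by
$$y=\theta+\gamma,\qquad h_t=e_t\mathbf 1\{|e_t|\le\alpha\}+\gamma_t,\qquad w_t=\Delta_t+\gamma_t',$$
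where $\gamma,\gamma_t,\gamma_t'$ are independent $\mathcal N(0,s^{-2}I)$ vectors. Whenever $|e_t|\le\alpha$, the input of the subroutine is
$$y-z_t+h_t=v_t+\gamma+\gamma_t. \tag{8}$$

Let $U_t^\circ$ be the output of the subroutine on the right side of (8), with the internal randomness of round $t$. That input has law $\mathcal N(v_t,2s^{-2}I)$ and is independent of $w_t$. Lemma 4 and a union bound show that, with probability at least $1/2$,
$$|\Pi_{U_t^\circ}w_t-\Delta_t|\le\frac\alpha{4p}\quad\text{for all }t<\tau.$$
The union bound needs no independence between rounds. On this event, induction from $e_0=0$ gives $U_t=U_t^\circ$ and $|e_{t+1}|\le(t+1)\alpha/(4p)\le\alpha$. Thus $\mathcal A$ occurs.

**Third step:** *We remove the guidance.*

List the draws $sy,sh_0,sw_0,sh_1,\dots$ as $G_1,G_2,\dots$. In the actual run they are independent standard Gaussian vectors. In the guided run, $G_i$ is shifted by a vector $m_i$ determined by the past. On every path,
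$$\sum_i|m_i|^2\le s^2\Big(|\theta|^2+4p\alpha^2+\sum_t|\Delta_t|^2\Big)\le6s^2.$$
The likelihood ratio of the guided run to the actual run is $Z=\exp\sum_i(m_i\cdot G_i-|m_i|^2/2)$. We can write
$$Z^2=\exp\Big(\sum_i\big(2m_i\cdot G_i-2|m_i|^2\big)\Big)\,\exp\Big(\sum_i|m_i|^2\Big).$$
The first factor has mean $1$ in the actual run, so $\mathbb EZ^2\le e^{6s^2}$. By the second step and the Cauchy–Schwarz inequality,
$$\tfrac14\le(\mathbb E[Z\mathbf 1_{\mathcal A}])^2\le e^{6s^2}\Pr(\mathcal A).$$
Substituting (1) completes the proof. $\blacksquare$

### D. The Net

**Theorem 3.** *Assume (A.i). From $(dp)^{O(p)}$ unlabeled samples and in time $d^{O(p)}2^{O(p^8)}$, one can compute a set that is a $(p,33\psi)$-subgaussian net with probability at least $0.98$.*

*Proof.* **First step:** *We estimate the cumulants.*

The Poincaré inequality implies exponential tails [21, Section 4.4]. Hence the mixed moments of $X/\psi$ of order $r\le2p$ are at most $(Cp)^r$ in absolute value, for a universal $C$.

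By the moment–cumulant formula, an entry of $\kappa_j/\psi^j$ is a sum of at most $j^j$ products of such moments. Each product has total order $j$ and a coefficient of size at most $j!$. An error of $\zeta\le1$ in every moment therefore changes $Q_j$ by at most $(dp)^{O(p)}\zeta$ in Frobenius norm.

There are at most $(d+1)^p$ moments to estimate. By Chebyshev's inequality, $(dp)^{O(p)}$ samples give symmetric plug-in estimates $T_j$ such that, with probability $0.99$,
$$\|T_j-Q_j\|_F\le\alpha^p,\qquad 3\le j\le p.$$
By Lemma 1 these tensors are tame. By Lemma 2, every vector $v$ that is flat for them satisfies $\|v\cdot\bar X\|_p\le11\psi\sqrt p$.

**Second step:** *We repeat Algorithm 1.*

For the analysis only, fix a Euclidean $\alpha$-net of $\mathcal B$ with at most $(3/\alpha)^d$ points. Let $\pi_0$ be the probability bound in Theorem 2. Run Algorithm 1 independently $\lceil(d\log(3/\alpha)+5)/\pi_0\rceil$ times, and let $\mathcal L$ be the set of outputs in $3\mathcal B$.

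With probability $0.99$, every point of the Euclidean net has a successful run. The output of such a run has norm at most $2+\alpha$, so it belongs to $\mathcal L$. Consequently, for every $\theta\in\mathcal B$ there is $z\in\mathcal L$ such that $\theta-z$ is a flat vector plus two vectors of norm at most $\alpha$. All three are flat, and the triangle inequality gives the result. $\blacksquare$

## IV. Approximation by Piecewise Polynomials

On a cell of Definition II.1, the value of $z_i\cdot x$ is known to within $1$. A Taylor expansion around this value only has to control the subgaussian remainder $(\theta_i-z_i)\cdot x$.

We smooth with the Jackson kernel
$$K(t)=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4.$$
It is an even probability density with $\int|t|K(t)\,dt\le4$, and its Fourier transform is supported in $[-1,1]$. Bernstein's inequality [22, Chapter 11] therefore gives $\int|K^{(r)}|\le1$ for all $r\ge0$. Let $\eta\in\mathbb R^k$ have independent coordinates of density $K$, independent of $X$.

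**Theorem 4.** *Assume (A.i), let $R>0$ satisfy $\sqrt p\ge200k\psi R$, and let $\mathcal L$ be a $(p,33\psi)$-subgaussian net. Let $f:\mathbb R^k\to[-1,1]$ be measurable, and let $\Theta$ be a matrix with unit rows $\theta_1,\dots,\theta_k$. Then there are $\mathbf z\in\mathcal L^k$ and $P\in\mathcal V(\mathbf z,p,H)$ such that*
$$\mathbb E|f(\Theta X)-P(X)|\le\mathbb E|f(\Theta X)-f(\Theta X+\eta/R)|+2^{-p}+\frac{6k\psi}H. \tag{9}$$

*Proof.* **First step:** *We replace $f$ by a smooth function.*

Let $f_R(u)=\mathbb Ef(u+\eta/R)$. Replacing $f$ by $f_R$ costs at most the first term of (9). Differentiating the kernel shows that every partial derivative of $f_R$ of order $r$ is bounded by $R^r$. The Taylor polynomial $P_n$ of degree $p-1$ at a point $n\in\mathbb R^k$ thus satisfies
$$|f_R(u)-P_n(u)|\le\frac{R^p}{p!}\Big(\sum_{i=1}^k|u_i-n_i|\Big)^p. \tag{10}$$

**Second step:** *We expand separately on each cell.*

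Choose $z_i\in\mathcal L$ for $\theta_i$ as in Definition II.2. On the cell of $n$, set $P(x)=P_n(\Theta x)$. Outside the cells, set $P=0$. Since $|\theta_i-z_i|\le4$ and $|\mathbb EX|\le1$,
$$\big\|\theta_i\cdot X-\lfloor z_i\cdot X\rfloor\big\|_p\le33\psi\sqrt p+4+1\le36\psi\sqrt p.$$
By (10) and Minkowski's inequality, the cells contribute an error of at most
$$\frac{(36k\psi R\sqrt p)^p}{p!}\le\Big(\frac{36e\,k\psi R}{\sqrt p}\Big)^p\le2^{-p}.$$

Outside the cells, the error is at most $1$ and $|z_i\cdot X|\ge H$ for some $i$. By (A.i), $\mathbb E|z_i\cdot X|\le3(\psi+1)\le6\psi$. Markov's inequality gives the last term of (9). $\blacksquare$

## V. Algorithm

The learner applies the regression method of [3] to each space supplied by the net. Set
$$R=\frac{1200k\beta}\epsilon,\qquad H=\Big\lceil\frac{900k\psi}\epsilon\Big\rceil,$$
and let $p$ be the least even integer with $\sqrt p\ge200k\psi R$. Thus $p=O(k^4\psi^2\beta^2/\epsilon^2)$.

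> **Algorithm 2: Agnostic learner for $\mathcal C_k$**
>
> 1. Compute $\mathcal L$ from unlabeled samples by Theorem 3.
> 2. Draw a fresh labeled sample.
> 3. For each $\mathbf z\in\mathcal L^k$, use linear programming to find $P_{\mathbf z}\in\mathcal V(\mathbf z,p,H)$ minimizing the empirical mean of $|P(X)-Y|$.
>
> **Output:** a classifier $\operatorname{sign}(P_{\mathbf z}-b)$, with $\mathbf z\in\mathcal L^k$ and $b\in[-1,1]$, of least empirical error.

**Theorem 5.** *Assume (A.i) and (A.ii). With $(dp)^{O(p)}$ samples and in time $d^{O(kp)}2^{O(kp^8)}$, Algorithm 2 returns a classifier of error at most $\mathrm{OPT}+\epsilon$ with probability at least $0.91$.*

*Proof.* We condition on $\mathcal L$ being a subgaussian net, and fix $h^*\in\mathcal C_k$ with $\mathrm{err}(h^*)\le\mathrm{OPT}+\epsilon/4$.

**First step:** *One of the spaces approximates $h^*$.*

Write $h^*(x)=f(\Theta x)$, where $f$ depends only on which side of a threshold each coordinate lies. By (A.ii), adding $\eta_i/R$ moves $\theta_i\cdot X$ across its threshold with probability at most $4\beta/R$. The first term of (9) is therefore at most $8k\beta/R$. With our parameters, each term of (9) is at most $\epsilon/150$. We obtain $\mathbf z\in\mathcal L^k$ and $P\in\mathcal V(\mathbf z,p,H)$ with
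$$\mathbb E|h^*(X)-P(X)|\le\epsilon/50.$$

**Second step:** *The output has small empirical error.*

Hats denote averages over the labeled sample. By Markov's inequality, $\hat{\mathbb E}|h^*-P|\le\epsilon/2$ with probability at least $0.96$. For $r\in\mathbb R$, $y\in\{\pm1\}$ and $b$ uniform in $[-1,1]$,
$$\Pr_b(\operatorname{sign}(r-b)\ne y)\le|r-y|/2.$$
The output $h$ consequently satisfies
$$\widehat{\mathrm{err}}(h)\le\tfrac12\hat{\mathbb E}|P_{\mathbf z}-Y|\le\tfrac12\hat{\mathbb E}|P-Y|\le\widehat{\mathrm{err}}(h^*)+\epsilon/4.$$

**Third step:** *Empirical errors are accurate.*

Let $D=(2H)^k(d+1)^p$. The thresholded functions from any one space have VC dimension at most $D+1$. By the VC inequality [23] and a union bound,
$$O\big((D+k\log|\mathcal L|)/\epsilon^2\big)=(dp)^{O(p)}$$
labeled samples estimate the errors of all these classifiers, and of $h^*$, to within $\epsilon/4$ with probability $0.98$. Hence $\mathrm{err}(h)\le\mathrm{OPT}+\epsilon$.

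The three failure probabilities sum to at most $0.08$. After computing the net, the algorithm solves $|\mathcal L|^k$ linear programs of size $(dp)^{O(p)}$, which gives the running time. $\blacksquare$

Combining Theorem 5 with the reduction in Section II-A answers the question of the introduction.

**Corollary 1.** *Under an arbitrary unknown log-concave marginal, $\mathcal C_k$ can be learned to error $\mathrm{OPT}+\epsilon$, with probability at least $0.9$, in time*
$$d^{O(k^5/\epsilon^2)}\,2^{\mathrm{poly}(k/\epsilon)}.$$
*In particular, halfspaces can be learned in time $d^{O(1/\epsilon^2)}\,2^{\mathrm{poly}(1/\epsilon)}$ from $(d/\epsilon)^{O(1/\epsilon^2)}$ samples.*

Repetition and validation raise the confidence to $1-\delta$ with overhead polylogarithmic in $1/\delta$. Since the Gaussian law is log-concave, the statistical query bound $d^{\Omega(1/\epsilon^2)}$ of [5] applies to this problem. The exponent for halfspaces matches it up to a constant factor.

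Theorem 1 is used only to obtain $\psi=O(1)$. With Klartag's earlier bound $\psi^2=O(\log d)$ [24] in its place, Theorem 5 gives time $2^{\mathrm{poly}(k,\log d,1/\epsilon)}$, which already removes the doubly exponential dependence on $k/\epsilon$.

The same argument covers real-valued models and does not need (A.ii).

**Corollary 2.** *Assume (A.i) and $Y\in[-1,1]$. Consider all functions $f(\Theta x)$, where $\Theta$ has $k$ unit rows and $f:\mathbb R^k\to[-1,1]$ is $\lambda$-Lipschitz with $\lambda\ge1$. With probability $0.9$, one can come within $\epsilon$ of the least expected absolute loss in this class in time*
$$d^{O(k^5\psi^2\lambda^2/\epsilon^2)}\,2^{\mathrm{poly}(k\psi\lambda/\epsilon)}.$$

*Proof.* The first term of (9) is at most $4k\lambda/R$, so we use $\lambda$ in place of $\beta$. Instead of thresholding $P_{\mathbf z}$, we clip it to $[-1,1]$, which cannot increase its loss, and we output the clipped function of least empirical loss. Each clipped space has pseudo-dimension at most $D$. The uniform convergence bound for pseudo-dimension [23], with accuracy $\epsilon/8$, then replaces the VC inequality. $\blacksquare$

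## VI. Conclusion

Exponential tails obstruct polynomial approximation, but they do not change the exponent of agnostic halfspace learning. Under a Poincaré inequality, the directions responsible for these tails can be listed from unlabeled data, and conditioning on a listed vector restores the Gaussian degree. Three questions remain. We do not know whether the factor $2^{\mathrm{poly}(1/\epsilon)}$, which is absent from the Gaussian bound, can be removed. We have not optimized the dependence on $k$. Finally, our classifier is improper, and a proper learner with the same exponent would be of interest.

## Appendix A: Proof of Lemma 1

Under (A.i), $\Lambda$ is finite and analytic near the origin [21, Section 4.4].

**First step:** *We bound the Appell polynomials*, as in [15]–[17].

Define symmetric tensors $B_a(x)$, polynomial in $x$, by
$$e^{u\cdot x-\Lambda(u)}=\sum_{a\ge0}\langle B_a(x),u^{\otimes a}\rangle.$$
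Then $B_0=1$, and $\mathbb EB_a(X)=0$ for $a\ge1$. For a symmetric tensor $W$ of order $a$, let $W_i$ be its $i$th slice. We have
$$\partial_i\langle B_a(x),W\rangle=\langle B_{a-1}(x),W_i\rangle.$$
Indeed, this follows from the generating function when $W=u^{\otimes a}$, and such tensors span the symmetric tensors. The Poincaré inequality and induction on $a$ give
$$\mathbb E\langle B_a(X),W\rangle^2\le\psi^2\sum_i\mathbb E\langle B_{a-1}(X),W_i\rangle^2\le\psi^{2a}\|W\|_F^2.$$
By symmetrization, the resulting bound holds for all $W$. By the Cauchy–Schwarz inequality, the $d^a\times d^b$ matrix $\Gamma_{ab}=\mathbb E[B_a(X)B_b(X)^T]$ satisfies $\|\Gamma_{ab}\|\le\psi^{a+b}$.

**Second step:** *We express the flattenings through these matrices.*

Multiplying two generating functions and taking expectations yields, for small $u$ and $w$,
$$\Lambda(u+w)-\Lambda(u)-\Lambda(w)=\log\Big(1+\sum_{a,b\ge1}\langle u^{\otimes a},\Gamma_{ab}\,w^{\otimes b}\rangle\Big).$$
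Compare the terms of degree $a\ge1$ in $u$ and $b\ge1$ in $w$. On the left we get $\kappa_{a+b}[u^a,w^b]/(a!\,b!)$. On the right we get $\langle u^{\otimes a},\Phi_{ab}\,w^{\otimes b}\rangle$, where
$$\Phi_{ab}=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{\substack{a_1+\dots+a_r=a\\ b_1+\dots+b_r=b}}\Gamma_{a_1b_1}\otimes\dots\otimes\Gamma_{a_rb_r}$$
and all $a_i,b_i$ are positive. There are at most $2^{a-1}2^{b-1}$ terms, each of norm at most $\psi^{a+b}$. Hence $\|\Phi_{ab}\|\le(2\psi)^{a+b}$.

The $d^a\times d^b$ flattening of $\kappa_{a+b}$ thus equals $a!\,b!\,\Phi_{ab}$ composed on both sides with the orthogonal projections onto symmetric tensors. For $j=a+b$, the corresponding flattening of $Q_j$ has norm at most $a!\,b!/j!\le1/j$. By symmetry, every flattening is of this form. $\blacksquare$

## Appendix B: Proof of Lemma 3

The lemma is a matrix chaos inequality of the kind studied in [25]. We give a direct proof that reads a tensor network as a product of operators, in the manner of [26].

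Let $G=T[g_1,\dots,g_l]$, so that $\|G\|^{2q}\le\operatorname{tr}(GG^T)^q$. This trace contracts $2q$ copies of $T$ arranged in a cycle. Neighboring copies are joined alternately through the row slot and through the column slots. Both groups are nonempty because $l\le j-2$.

By Wick's formula, the expectation over each $g_a$ is a sum over the pairings of its $2q$ occurrences. Thus $\mathbb E\operatorname{tr}(GG^T)^q$ is a sum of $((2q-1)!!)^l\le(2q)^{ql}$ complete contractions of the copies. Each $g_a$ occurs once per copy, so no copy is joined to itself.

Evaluate one such contraction by absorbing the copies in their order along the cycle.

- The first copy is a vector of norm $\|T\|_F\le\sqrt d$.
- Each of the copies $2,\dots,2q-1$ has at least one slot joined to an earlier copy and at least one joined to a later copy. Absorbing it applies a flattening of $T$, tensored with an identity, and cannot increase the norm.
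- The last copy is a linear functional of norm $\|T\|_F\le\sqrt d$.

Every contraction therefore has absolute value at most $d$, and the lemma follows. $\blacksquare$

## References

[1] M. Kearns, R. Schapire, and L. Sellie, "Toward efficient agnostic learning," *Machine Learning*, 1994.

[2] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *STOC*, 2016.

[3] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically learning halfspaces," *FOCS*, 2005; *SIAM J. Comput.*, 2008.

[4] I. Diakonikolas, D. Kane, and J. Nelson, "Bounded independence fools degree-2 threshold functions," *FOCS*, 2010.

[5] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis, "The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model," *COLT*, 2021.

[6] I. Diakonikolas, D. Kane, and L. Ren, "Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals," *ICML*, 2023.

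[7] D. Kane, A. Klivans, and R. Meka, "Learning halfspaces under log-concave densities: Polynomial approximations and moment matching," *COLT*, 2013.

[8] G. Freud, A. Giroux, and Q. I. Rahman, "Sur l'approximation polynomiale avec poids $\exp(-|x|)$," *Canad. J. Math.*, 1978.

[9] P. Bizeul and B. Klartag, "Polynomial approximation in $L^2$ of the double exponential via complex analysis," preprint, 2025.

[10] A. Gollakota, A. Klivans, and P. Kothari, "A moment-matching approach to testable learning and a new characterization of Rademacher complexity," *STOC*, 2023.

[11] E. Blais, R. O'Donnell, and K. Wimmer, "Polynomial regression under arbitrary product distributions," *Machine Learning*, 2010.

[12] P. Awasthi, M.-F. Balcan, and P. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[13] I. Diakonikolas, D. Kane, and M. Ma, "Robust learning of multi-index models under logconcave distributions via weak partial learners," arXiv:2610.41961, 2026.

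[14] R. Servedio, "Every linear threshold function has a low-weight approximator," *Computational Complexity*, 2007.

[15] A. Liu and J. Li, "Clustering mixtures with almost optimal separation in polynomial time," *STOC*, 2022.

[16] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[17] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.

[18] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991, Section 3.3.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

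[22] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[23] M. Anthony and P. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[24] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[25] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," *STOC*, 2025.

[26] J. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012.
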